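# How Often Can Careerists Be Motivated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2020) shows that a principal who observes the outcome of a reform, but not its implementation, can credibly reward a careerist for success. We repeat this game forever, with unlimited replacement, and bound how often such rewards can work. Call a reform *worthwhile* if it is more likely to succeed than to fail. Suppose that the value of office cannot buy full effort, and that the principal is short-lived or cares enough about congruence. If agents are not too patient, then in every equilibrium the expected number of worthwhile reforms, summed without discounting over all periods and all officials, is $O(1/v)$, where $v$ is the policy stake. For small stakes and sufficiently valuable office, we construct an equilibrium that attains this order. Further examples show that worthwhile reforms can recur forever if implementation is observed, if a long-lived principal cares little about congruence, or if patient agents can be made to launch reforms they know will fail.

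## 1 Introduction

Political organizations need reforms more than once. A governor who succeeds this year will face another opportunity next year, and so will his successor. A scheme for motivating officials should therefore be judged partly by whether it can be reused.

Liu (2020) identifies a scheme that works once. An agent chooses whether to reform and how hard to implement. The principal wants to retain a congruent agent and cannot commit to a retention rule. Under *Semi-Transparency*, she sees the outcome but not the effort. Because congruent agents work harder, success is good news about congruence, so she is willing to reward it. Liu concludes that this regime can outperform both closer monitoring and delegation to an unaccountable official.

The most obvious way to repeat the scheme ends quickly. The first agent who succeeds looks better than any replacement. He can then maintain the status quo forever and keep his job, so the organization obtains one success in its entire history. But a repeated game has many other equilibria. Standards may change over time, reputations may be run down, and a long-lived principal may be punished for keeping an idle favorite.

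We ask how much all these devices can achieve. Write $v$ for the policy stake, $R$ for the value of a permanent position, $1/\lambda$ for the cost of full effort, and $\alpha$ for the principal's weight on congruence.

Our first result is an upper bound. It assumes that office cannot buy full effort, that agents are not too patient, and that the principal is short-lived or $\lambda\alpha$ is large. In every equilibrium, the expected number of worthwhile reforms over the infinite future is then at most a constant times $1/(\lambda v)$. The restriction on patience can be dropped in equilibria without "face innovation," meaning that nobody launches a reform he knows to be bad.

Our second result shows that this order is attained. When $1<\lambda R<2$ and $v$ is small, some equilibrium produces exactly $1/(\pi\lambda v)$ worthwhile reforms in expectation, where $\pi$ is the share of congruent candidates. Thus Liu's scheme can be stretched from one success to the order of $1/(\lambda v)$, and under the conditions above no further.

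The reason is that motivation and learning cannot be separated. The congruent type responds to any strong reward scheme somewhat differently from the noncongruent type, so his record reveals something about him. Each revelation brings the principal closer to an official whom she will never dismiss. An unlimited supply of candidates does not help, because there can be only one such official.

Our work builds on the literature on impermanent reputations. Holmström (1999) and Mailath and Samuelson (2001) show that career incentives fade as a fixed type is learned. Fudenberg and Levine (1992) and Cripps, Mailath and Samuelson (2004) use the convergence of beliefs to limit how long types can behave differently. We borrow that idea. Here, however, both types are strategic and every replacement brings fresh uncertainty, so we must bound learning across an endogenous sequence of officials.

We also contribute to the study of selection and sanctioning in repeated elections (Banks and Sundaram, 1993; Fearon, 1999). Anesi and Buisseret (2022) construct a nearly first-best equilibrium when types change over time and all players are very patient. Acharya, Lipnowski and Ramos (2025) show that an incumbent's effort tends to decline with tenure in voter-optimal equilibria.

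The closest paper is Kartik, Lipnowski and Pei (2025). Their good type always works, and their short-lived voters value only effort. They prove that some equilibrium always achieves full effort eventually, and that under some conditions selection achieves it in all of their equilibria. With Liu's payoffs, the good type also needs incentives and the principal values congruence directly. Under our conditions the long-run conclusion is reversed. Our bound is also quantitative, allows a long-lived principal, and does not require successive officials to be treated alike.

## 2 Model

### 2.1 Policy setting

Periods are $n=1,2,\dots$. In each period one agent ("he") holds office under a principal ("she"). His type $t\in\{C,N\}$ is private and permanent. He is congruent, $t=C$, with probability $\pi\in(0,1)$, independently across agents.

Each period he privately observes a state $\omega\in\{G,B\}$, drawn independently with $P(G)=\phi\in(0,1)$. He either keeps the status quo $q$ or reforms with effort $e\in[0,1]$ at cost $e^2/\lambda$. A reform succeeds with probability $e$ in state $G$ and fails in state $B$. The outcome is $y\in\{q,S,F\}$.

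### 2.2 Payoffs

The principal's policy payoff is $v>0$ from success, $-v$ from failure, and $0$ from the status quo. A congruent agent has the same policy payoff while in office. A noncongruent agent gets $-v$ from any reform and $0$ from the status quo.

Agents discount by $\delta\in[0,1)$. An agent receives $(1-\delta)R$ each time he is retained, so a permanent position is worth $R>0$. He receives nothing after dismissal.

Each period, the principal receives her policy payoff, plus $\alpha>0$ if the agent she selects at the end of the period is congruent. She does not observe the latter payoff. She discounts by $\beta\in[0,1)$, and $\beta=0$ describes a sequence of short-lived principals.

### 2.3 Information structures

Under *Semi-Transparency*, all past outcomes and retention decisions are public, while states and efforts are not. Under *Full-Transparency*, efforts are public as well. We assume Semi-Transparency unless stated otherwise.

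### 2.4 Timing of interactions

In each period:

1. The incumbent observes $\omega$ and chooses a policy and an effort.
2. The outcome is realized.
3. A public lottery with finitely many values is drawn. Its odds may depend on the public history and are specified as part of the equilibrium.
4. The principal retains the incumbent, or dismisses him and hires a new agent.

### 2.5 Interpretation

When $\delta=\beta=0$ and the lottery is trivial, the first period is Liu's game. Put
$$a=\lambda v,\qquad b=\lambda R .$$
For a number $\varepsilon\in(0,1-\phi]$, we use two assumptions:
$$a+b/2\le 1-\varepsilon\quad\text{and}\quad 2a\le1-\varepsilon, \tag{A1}$$
$$2a+\frac{\delta a}{1-\delta}\le 1-\varepsilon. \tag{A2}$$

The first part of (A1) is the strict form of Liu's assumption that effort is at most one. The second holds for small $\varepsilon$ under Liu's parameter restrictions, which imply $a+\sqrt a\le1$. Assumption (A2) limits the agent's patience. For any fixed $\delta$ and $\varepsilon<1$, it holds when the stake is small.

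## 3 Analysis

### 3.1 Definitions

An *equilibrium* is a perfect Bayesian equilibrium in which the agent conditions on his type, the current state and the public history. Mixing is allowed, and we impose neither stationarity nor a refinement. An agent's *reputation* is the public probability that he is congruent. It starts at $\pi$, follows Bayes' rule where possible, and is unrestricted after unexpected behavior by the agent.

A reform is *worthwhile* if its probability of success, given the public history and the fact that it is launched, exceeds $1/2$. These are exactly the reforms whose expected policy payoff to the principal is positive. Let $M\in\{0,1,\dots,\infty\}$ be the total number of worthwhile reforms, over all periods and all agents.

An equilibrium is *free of face innovation* if, on the path of play, no agent reforms in state $B$.

### 3.2 Equilibria

**Proposition 1 (Upper bound).** *There is a constant $K$, depending only on $(\pi,\phi,\delta,\varepsilon)$, with the following property. Suppose that (A1) holds and*
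$$\lambda\alpha\ \ge\ \frac{K\beta}{(1-\beta)^2}. \tag{1}$$
*Then every equilibrium that is free of face innovation satisfies*
$$E[M]\ \le\ \frac{K}{(1-\beta)^2\,\lambda v}.$$
*If (A2) also holds, every equilibrium satisfies this bound.*

Condition (1) is vacuous for short-lived principals. The proof has three steps.

First, an agent who launches a worthwhile reform must face a real risk of early dismissal. Each official therefore supplies a bounded expected number of such reforms.

Second, if the noncongruent type works hard, the two types' records must soon differ by an amount of order $\lambda v$. This is not immediate, because future rewards can be arranged to equalize their current efforts. We show that such arrangements can postpone the difference only briefly.

Third, a difference of this size implies a probability of order $\lambda v$ that this official, or a close successor, is never dismissed. These probabilities have a bounded sum.

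For the next results we assume
$$a\le\min\{1/4,\ \phi/2\},\qquad 1+a\le b<2-2a. \tag{2}$$
These parameters satisfy Liu's restrictions, and they satisfy (A1) for small $\varepsilon$.

**Proposition 2 (Attainment).** *Suppose that (2) holds and $\alpha(1-\pi)\ge\beta v$. There is an equilibrium, free of face innovation, in which*
$$E[M]=\frac1{\pi\lambda v}.$$
*As $v\to0$ with the other parameters fixed, its expected undiscounted total policy payoff converges to $(\lambda R-1)/(\pi\lambda)$.*

The construction removes the small advantage in reputation that a success creates. After succeeding, a congruent agent occasionally launches a second reform, which reveals him and earns him a permanent position. An agent who does not launch it sees his reputation return exactly to $\pi$. The principal is then willing to replace him, after a delay long enough to preserve most of his reward.

Together, the two propositions determine the order of the best possible outcome.

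**Corollary 1 (Exact order).** *Fix $\pi,\phi,\delta,\beta,\lambda$ and $R$ with $1<\lambda R<2$. If $\beta>0$, fix a sufficiently large $\alpha$. If $\beta=0$, fix any $\alpha>0$. As $v\to0$, the supremum of $E[M]$ over all equilibria is $\Theta(1/v)$.*

We next show that the main hypotheses of Proposition 1 cannot be dropped.

**Proposition 3 (Recurring reform).** *Suppose that (2) holds. In each of the following cases, some equilibrium has $M=\infty$ almost surely.*

1. *Semi-Transparency, with $\lambda\alpha\le\beta(1-\beta)\phi(\lambda R-1)$.*
2. *Full-Transparency, with any $\alpha$ and $\beta$.*
3. *Semi-Transparency, with $\alpha(1-\pi)\ge\beta v$ and $\;2a+\dfrac{\delta a(1-\phi a)}{1-\delta}>1$.*

*In the first two cases the equilibrium is free of face innovation, and its long-run average policy payoff is positive and independent of $\alpha$.*

Part 1 shows that, for a long-lived principal, (1) compares the right quantities. What matters is the size of $\alpha$ relative to the cost of effort $1/\lambda$, rather than to the stake $v$. A smaller stake makes reforms less valuable, but it makes successes proportionally less informative.

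In Part 2, both types meet the same observable standard, so nothing is learned. This equilibrium relies on the principal's indifference between types of equal reputation, and on beliefs that do not react to deviations.

Part 3 shows that (A2) is sharp up to the factor $1-\phi a$. An official who has earned a permanent position is motivated by the threat of having to launch reforms regardless of the state. The example uses a belief that falls from one to zero off the path, and we do not claim that its net policy payoff is positive.

### 3.3 Welfare comparison

A worthwhile reform yields at most $v$, and any other reform has a nonpositive expected policy payoff. Hence, whenever the bound of Proposition 1 applies, the expected policy payoff summed over any horizon is at most
$$\frac{K}{(1-\beta)^2\lambda}.$$
The upper limit of the average policy payoff is therefore at most zero.

Zero is what the principal obtains from the unaccountable official of Maskin and Tirole (2004), who in this model never reforms. So the policy advantage of accountability in Liu's Proposition 5 is transitory under our conditions. It can still matter greatly to a principal who discounts.

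The ranking of information structures can also reverse. Let $\beta=0$, and assume (2) and (A2). Under Semi-Transparency, every equilibrium gives the principals a long-run average payoff of at most $\alpha$. Under Full-Transparency, Proposition 3 gives $\alpha\pi+g$, where $g>0$ does not depend on $\alpha$. For small $\alpha$, this equilibrium beats every equilibrium under Semi-Transparency in the long run.

### 3.4 Policy implications

Liu recommends shielding implementation from scrutiny so that rewards for performance remain credible. Our results suggest that this advice fits a limited program of reforms better than a permanent one.

For a permanent program, one remedy is to restore turnover among successful officials. Part 1 of Proposition 3 is a self-enforcing random term limit. Proposition 1 implies that such a norm cannot keep producing worthwhile reforms once congruence matters enough, under the stated conditions. A term limit would then have to be imposed from outside.

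## 4 Conclusion

Under Semi-Transparency, success can be rewarded because it is informative about congruence. Under the conditions of Proposition 1, the same information eventually exhausts the reward's power to motivate. We have determined the order of the number of worthwhile reforms that it can support as the stake becomes small.

Our constant $K$ is crude, and we do not know whether the dependence on $\beta$ is tight. The exact value of $\lambda\alpha$ at which permanent reform becomes impossible is also open.

## Appendix A. Omitted Proofs

### A.1 Preliminary

Fix an equilibrium under Semi-Transparency and assume (A1). We multiply the agent's payoffs by $\lambda$, and write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. An agent's *record* is the public history up to his dismissal.

#### A.1.1 Incentives to implement

Let $h$ be a public history at the start of a period. Let $V_t(h)$ be the incumbent's value if his type is $t$. His value after outcome $y$ is
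$$W_t^y=E\big[\mathbf 1\{\text{retained}\}\big((1-\delta)b+\delta V_t(h')\big)\mid h,y\big],$$
where $h'$ is the next history.

Put $\theta_C=2a$ and $\theta_N=0$. A reform in state $G$ has expected current payoff $-a+\theta_te-e^2\le a^2-a<0$. Since office is worth at most $b$ and the status quo is free, all values lie in $[0,b]$.

The optimal effort in state $G$ is therefore
$$e_t=\tfrac12\big(\theta_t+W_t^S-W_t^F\big)^+\le a+b/2\le1-\varepsilon. \tag{3}$$
The optimal effort in state $B$ is zero. The values of the available choices are
$$\begin{aligned}
\text{status quo:}&\quad W_t^q,\\
\text{reform in }B:&\quad W_t^F-a,\\
\text{reform in }G:&\quad W_t^F-a+e_t^2.
\end{aligned} \tag{4}$$
Let $\kappa_t^\omega$ be the probability that type $t$ reforms in state $\omega$ at $h$. By (4),
$$e_t>0\ \text{ and }\ \kappa_t^G<1\quad\Longrightarrow\quad\kappa_t^B=0. \tag{5}$$

Type $t$'s *idle strategy* uses his equilibrium reform probabilities at every public history, but exerts no effort. Let $P_t$ and $P_t^0$ be the laws of his record under the equilibrium and idle strategies. The idle strategy produces only $q$ and $F$. By (3), each is at least $\varepsilon$ times as likely in equilibrium. So, for any event $A$ determined by the next $j$ periods of his record,
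$$P_t(A)\ge\varepsilon^jP_t^0(A). \tag{6}$$

Let $m\ge1$ be the least integer with $\delta^m\le\varepsilon/8$, and put $c_1=\varepsilon^{m+2}/32$.

**Lemma 1.** *Suppose that (A2) holds or the equilibrium is free of face innovation. Given any on-path history at which a worthwhile reform has just been launched, the incumbent is dismissed within $m$ periods, counting the current one, with probability at least $c_1$.*

*Proof.* Call a type *diligent* if $e_t\ge1/2-\varepsilon/4$. Given the launch, the probability of success is at most $1/2-\varepsilon/4+P(\text{diligent})$. Thus $P(\text{diligent})\ge\varepsilon/4$.

Fix a diligent type that has positive probability given the launch. By (3) and $W_t^S\le b$,
$$b-W_t^F\ge1-2a-\varepsilon/2.$$
Suppose that his reform has just failed. Let $\tau\ge0$ be the number of further times he is retained. His rewards from office are $b(1-\delta^\tau)$.

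Under (A2), consider the idle strategy. It costs at most $a$ in each later period, so
$$W_t^F\ge b-bE^0_t[\delta^\tau]-\frac{\delta a}{1-\delta}.$$
Hence $bE^0_t[\delta^\tau]\ge\varepsilon/2$. Since $b<2$,
$$P^0_t(\tau<m)\ge\varepsilon/4-\delta^m\ge\varepsilon/8.$$
By (6), $P_t(\tau<m)\ge\varepsilon^m/8$.

If instead the equilibrium is free of face innovation, consider the strategy of always choosing $q$. It costs nothing, so (A1) gives the same estimates. The analogue of (6) holds because this type chooses $q$ with probability at least $1-\phi\ge\varepsilon$ at every history that he reaches with positive probability.

Finally, his current reform fails with probability at least $\varepsilon$. Multiplying gives $(\varepsilon/4)\cdot\varepsilon\cdot\varepsilon^m/8=c_1$. ∎

#### A.1.2 Effort reveals information

Put $\eta=(1-\pi)/4$. Let $k\ge1$ be the least integer with $\delta^k/(1-\delta)\le\phi\eta/2$, and put $c_2=\phi\eta\varepsilon^k/(8k)$. Let $\Delta(h)$ be the total variation distance between the two types' laws for the next $k$ periods of the record.

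**Lemma 2.** *If $\kappa_N^G>0$ and $e_N\ge\eta$ at $h$, then $\Delta(h)\ge c_2a$.*

*Proof.* Let $D=V_C-V_N$. Each type can imitate the other, so $0\le D\le2a/(1-\delta)$ at every history. At $h$, type $N$ has an optimal strategy that reforms for sure in state $G$, with effort $e_N$. Type $C$ can imitate it, which gives
$$D(h)\ge2a\phi\eta. \tag{7}$$

We now bound $D$ from above at an arbitrary history $g$. Type $N$ can copy type $C$'s current reform probabilities and then choose his own effort. By (4),
$$D(g)\le\phi\kappa_C^G(e_C^2-e_N^2)+\delta E_C^0\big[\mathbf 1\{\text{retained}\}D(g')\big]. \tag{8}$$

Let $d(g)$ be the total variation distance between the two types' laws for the current outcome. We claim that the first term of (8) is at most $4d(g)$. This is clear if $e_C\le e_N$, so suppose that $e_C>e_N$. Write
$$\phi\kappa_C^G(e_C-e_N)=\big[P_C(S)-P_N(S)\big]+\phi(\kappa_N^G-\kappa_C^G)e_N .$$
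The bracket is at most $d(g)$. If $\kappa_C^G=1$, the last term is nonpositive. Otherwise (5) gives $\kappa_C^B=0$, so
$$\phi(\kappa_N^G-\kappa_C^G)\le P_N(\text{reform})-P_C(\text{reform})\le d(g).$$
In both cases $\phi\kappa_C^G(e_C-e_N)\le2d(g)$. Since $e_C+e_N\le2$, the claim follows.

Let $d_j$ be the value of $d$ exactly $j$ periods after $h$, and set it to zero after dismissal. Iterating (8) $k$ times and using (6),
$$D(h)\le4\varepsilon^{-k}\sum_{j=0}^{k-1}E_C[d_j]+\frac{2a\delta^k}{1-\delta}. \tag{9}$$
The last term is at most $a\phi\eta$.

For $j<k$, sum over the records $g$ that leave the agent in office after $j$ periods:
$$\begin{aligned}
2E_C[d_j]&=\sum_{g,y}\big|P_C(g,y)-P_C(g)P_N(y\mid g)\big|\\
&\le\sum_{g,y}\big|P_C(g,y)-P_N(g,y)\big|+\sum_g\big|P_N(g)-P_C(g)\big|\ \le\ 4\Delta(h).
\end{aligned}$$
Combining this with (7) and (9) gives $a\phi\eta\le8k\varepsilon^{-k}\Delta(h)$. ∎

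#### A.1.3 Information leads to permanent retention

Number the agents in order of hiring. Let $I$ be the index of the agent who is never dismissed, with $I=\infty$ if there is none. Define
$$\Lambda_i=\beta^{I-i}\,\mathbf 1\{i\le I<\infty\},$$
where $0^0=1$. Then
$$\Lambda_i=\mathbf 1\{I=i\}+\beta\Lambda_{i+1},\qquad\sum_i\Lambda_i\le\frac1{1-\beta}. \tag{10}$$

Let $L_i$ be the conditional expectation of $\Lambda_i$ given the public history. We treat the launch of a reform as a public event that precedes its outcome. The process $L_i$ is a nonnegative martingale. Put
$$w=\frac{2\beta v}{\alpha},\qquad\bar w=\frac w{1-\beta},\qquad H_i=\bar w+L_i.$$

Let $Y$ be agent $i$'s reputation minus $\pi$. It is a bounded martingale that is constant after his dismissal. Denote its limit by $Y_\infty$. At the start of a period, write $X(h)$ for the current incumbent's reputation minus $\pi$.

**Lemma 3.** *At every on-path history $g$ at which agent $i$ is in office, $E[Y_\infty^+\mid g]\le H_i(g)$. At every such history $h$ that starts a period, $|X(h)|\le H_i(h)/(1-\beta)$.*

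*Proof.* Let $h_0=h,h_1,\dots$ be the histories that start successive periods, and define
$$U(h)=(1-\beta)\,E\Big[\sum_{j\ge0}\beta^jX(h_j)\ \Big|\ h\Big].$$

Consider an on-path retention decision that leads to $h$. From that decision onward, it gives the principal at most
$$\frac{\alpha(\pi+U(h))+\beta v}{1-\beta}.$$
She could instead select either the old incumbent or a new agent, and keep him forever. If his reputation is $\pi+x$, this gives at least $(\alpha(\pi+x)-\beta v)/(1-\beta)$. Therefore
$$U(h)\ge\max\{\text{old incumbent's reputation}-\pi,\ 0\}-w. \tag{11}$$

Let $\tau\ge1$ be the number of periods that agent $i$ serves from $h$ onward. The martingale property gives $X(h)=(1-\beta)E\big[\sum_j\beta^jY(h_j)\big]$. Also $Y(h_j)=X(h_j)$ for $j<\tau$, and $Y(h_j)=Y_\infty$ for $j\ge\tau$. Hence
$$U(h)-X(h)=E\big[\beta^\tau\big(U(h_\tau)-Y_\infty\big);\ \tau<\infty\big].$$

By (11), $U(h_\tau)-Y_\infty+w\ge0$. The right side is thus at most $\beta E[U(h_\tau)-Y_\infty+w;\ \tau<\infty]$. Moreover,
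$$E[-Y_\infty;\ \tau<\infty]=-X(h)+E[Y_\infty;\ \tau=\infty]\le-X(h)+P(I=i\mid h).$$
It follows that
$$U(h)\le(1-\beta)X(h)+\beta w+\beta P(I=i\mid h)+\beta E[U(h_\tau);\ \tau<\infty].$$
Apply this inequality to each successor in turn. A new agent has $X=0$, and $U$ is bounded, so
$$U(h)\le(1-\beta)X(h)+\beta\bar w+\beta L_i(h). \tag{12}$$

If agent $i$ is dismissed, (11) and (12) at $h_\tau$ give
$$Y_\infty\le w+\beta\bar w+\beta L_{i+1}(h_\tau)=\bar w+\beta L_{i+1}(h_\tau).$$
If he is never dismissed, $Y_\infty\le1$. Taking expectations and using (10) proves the first assertion.

The first assertion gives $X(h)\le H_i(h)$. If $X(h)<0$, then $h$ follows a retention decision, and (11) and (12) give $-(1-\beta)X(h)\le\bar w+\beta L_i(h)\le H_i(h)$. This proves the second assertion. ∎

### A.2 Proof of Proposition 1

Put
$$K=\frac{12m}{c_1c_2\,\pi(1-\pi)},\qquad \ell=\frac{\pi(1-\pi)(1-\beta)c_2a}{6}.$$
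Condition (1) implies $\bar w\le2a(1-\beta)/K\le\ell$.

We claim that if agent $i$ launches a worthwhile reform at an on-path history $h$, then $H_i\ge2\ell$ either at $h$ or just after the launch.

*Case 1: $\kappa_N^G>0$ and $e_N\ge\eta$.* Write $X=X(h)$ and $\mu=\pi+X$. Let $Y'$ be the value of $Y$ after $k$ more periods. By Bayes' rule and Jensen's inequality,
$$\mu(1-\mu)\Delta(h)=E[(Y'-X)^+\mid h]\le E[Y_\infty^+\mid h]+X^-.$$
Since $|\pi(1-\pi)-\mu(1-\mu)|\le|X|$ and $\Delta(h)\le1$, Lemma 3 gives
$$\pi(1-\pi)\Delta(h)\le E[Y_\infty^+\mid h]+X^-+|X|\le\frac{3H_i(h)}{1-\beta}.$$
By Lemma 2, $H_i(h)\ge2\ell$.

*Case 2: otherwise.* Condition on $h$ and the launch. Then $P(t=N,\ S)\le\eta$ and $P(S)>1/2$. By Lemma 3,
$$H_i\ge E[Y_\infty^+]\ge E[Y_\infty;\ S]=(1-\pi)P(S)-P(t=N,\ S)\ge\eta\ge2\ell .$$
This proves the claim.

Let $M_i$ be the number of worthwhile reforms launched by agent $i$. By the claim, $M_i\ge1$ implies that $L_i$ reaches $\ell$ at some time. The maximal inequality for nonnegative martingales gives
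$$P(M_i\ge1)\le E[\Lambda_i]/\ell .$$

By Lemma 1, each of his worthwhile launches is followed by dismissal within $m$ periods with conditional probability at least $c_1$. At most $m$ of them can be followed in this way, and none is if $M_i=0$. Therefore
$$c_1E[M_i]\le mP(M_i\ge1).$$
Summing over $i$ and using (10),
$$E[M]\le\frac m{c_1\ell(1-\beta)}\le\frac K{(1-\beta)^2a}.\qquad∎$$

### A.3 Proof of Proposition 2

We use two building blocks.

The first is *inaction*. Agents always choose $q$, reputations never change, and the principal retains an agent exactly when his reputation is at least $\pi$. This is a continuation equilibrium, because reform is costly and does not affect retention. In all our constructions, any deviation by the principal triggers inaction.

The second is a *lottery of rate $p$*. It instructs the principal to dismiss the agent with probability $p$ and to retain him otherwise. An agent who faces it now and in every later period, and never reforms, has value
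$$z(p)=\frac{(1-p)(1-\delta)b}{1-\delta+\delta p}.$$
As $p$ ranges over $(0,1)$, $z(p)$ takes every value in $(0,b)$.

**Strategies.** Choose $p$ so that $z:=z(p)=b-a+a^2$. Put
$$b'=(1-\delta)b+\delta z,\qquad e_N=b'/2,\qquad e_C=a+b'/2,\qquad\kappa=\frac a{\phi e_C}.$$
By (2), $1/2<e_N<e_C<1$ and $\kappa<1$. Play has four phases.

- *Probation.* A new agent of type $t$ reforms with effort $e_t$ in state $G$, and chooses $q$ in state $B$. After $S$ he is retained and enters confirmation. Otherwise he is dismissed.
- *Confirmation.* A congruent agent in state $G$ reforms with probability $\kappa$ and effort $a$. In all other cases the agent chooses $q$.
- *Waiting.* The agent chooses $q$.
- *Tenure.* The agent chooses $q$. He is retained and has reputation one, whatever happens.

In confirmation or waiting, any reform leads to reputation one, retention and tenure. After $q$, a lottery of rate $p$ is drawn, and a retained agent spends the next period waiting.

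**Beliefs.** In probation, $q$ leaves the reputation at $\pi$, $F$ lowers it, and $S$ multiplies the odds of congruence by $e_C/e_N$. In confirmation, $q$ multiplies the odds by $1-\phi\kappa=e_N/e_C$. The reputation therefore returns exactly to $\pi$.

**The agent's incentives.** In tenure, $q$ is optimal. In confirmation or waiting, $q$ is worth $z$. A reform there is worth at most $b-a+a^2=z$ to a congruent agent in state $G$, with equality at effort $a$. In all other cases it is worth at most $b-a<z$. The prescribed choices are thus optimal.

It follows that success in probation is worth $b'$ to both types, and the other outcomes are worth zero. The efforts $e_t$ satisfy (3). Since $e_t^2>1/4\ge a$, (4) shows that reform is optimal in state $G$ and $q$ is optimal in state $B$.

**The principal's incentives.** Measure her continuation payoff at a decision in excess of $\alpha\pi/(1-\beta)$. She is asked to dismiss only agents with reputation at most $\pi$. Any deviation therefore yields at most zero.

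If she obeys, her excess payoff is an expected discounted sum of terms
$$\alpha X(h)+\beta E[\text{policy payoff in the period starting at }h\mid h]. \tag{13}$$
These terms are nonnegative in probation, waiting and tenure. In confirmation, let $\rho$ be the probability of reform. The martingale property gives $X=\rho(1-\pi)$, so (13) is at least $\rho(\alpha(1-\pi)-\beta v)\ge0$. Obedience is therefore optimal.

**Counting reforms.** Each new agent reaches tenure with probability $\pi\cdot\phi e_C\cdot\phi\kappa=\pi\phi a$. Otherwise he is dismissed in finite time almost surely. The expected number of agents hired is thus $1/(\pi\phi a)$.

Each agent launches a reform in probation with probability $\phi$. This reform is worthwhile, since it succeeds with probability $\pi a+b'/2>1/2$. Exactly one reform is launched in confirmation, almost surely, and it succeeds with probability $a<1/2$. Hence $E[M]=1/(\pi a)$.

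The expected total policy payoff is
$$v\left(\frac{b'+2\pi a-1}{\pi a}+2a-1\right),$$
which tends to $(b-1)/(\pi\lambda)$ as $v\to0$. ∎

### A.4 Proof of Corollary 1

Take $\varepsilon=\min\{1-\phi,\ (2-b)/4\}$, and let $\alpha$ satisfy (1). For all small $v$, conditions (A1), (A2) and (2) hold, and $\alpha(1-\pi)\ge\beta v$. Propositions 1 and 2 then give the upper and lower bounds. ∎

### A.5 Proof of Proposition 3

**Part 1.** Put $b'=(1+b)/2$, and choose $p$ with $z(p)=b'$. A new agent plays probation as in Section A.3, with $e_N=b'/2$ and $e_C=a+b'/2$. He is dismissed after $q$ or $F$. After $S$, he faces a lottery of rate $p$ immediately and in each later period. In those later periods he chooses $q$, and his conduct affects neither his reputation nor the lottery. His incentives hold as before.

A successful agent's reputation exceeds $\pi$ by
$$\frac{\pi(1-\pi)a}{\pi a+e_N}\le\frac a2 .$$
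All terms (13) are nonnegative, so the principal does not gain by dismissing when asked to retain. Retaining when asked to dismiss gives her an excess payoff of at most $\alpha a/(2(1-\beta))$. Obeying starts a new probation and gives at least
$$\beta\phi v(b'-1)=\beta\phi v(b-1)/2.$$
The assumed bound on $\lambda\alpha$ makes obedience optimal.

Careers are independent, identically distributed and of finite mean length. Each contains a worthwhile reform with probability $\phi$, and contains no other reform. Thus $M=\infty$ almost surely. By the renewal theorem, the long-run average policy payoff is positive, and it does not depend on $\alpha$.

**Part 2.** Use the same $b'$ and $p$. In probation, both types now reform with effort $b'/2$ in state $G$, and choose $q$ in state $B$. Only a success with this observed effort leads to the lotteries. Anything else leads to dismissal. Reputations remain at $\pi$ after every history, which agrees with Bayes' rule on the path.

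In state $G$, compliance gives either type at least $(b')^2/4-a>0$. Any other reform in probation has a negative payoff, and $q$ gives zero. The principal's excess payoff is nonnegative if she obeys and zero if she deviates. The conclusions follow as in Part 1.

**Part 3.** We modify the tenure phase of Section A.3. Let $n_1$ be the least integer such that
$$f:=(a-\phi a^2)\sum_{j=1}^{n_1}\delta^j>1-2a.$$
It exists by assumption, and minimality gives $f\le1-a$.

Tenure now repeats a cycle of $n_0$ rest periods, one test period and $n_1$ follow-up periods.

- In a rest period the congruent agent chooses $q$, and his conduct has no consequences.
- In the test he reforms in state $G$ with effort $a+f/2$, and chooses $q$ in state $B$.
- If the test yields $S$, the follow-up periods are rest periods.
- Otherwise he must reform in every follow-up period, using effort $a$ in state $G$ and zero in state $B$.

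Choosing $q$ when reform is required leads to reputation zero, dismissal and inaction. In all other cases he is retained with reputation one. The noncongruent type never reaches tenure on the path, and plays any best response there.

Each required reform costs the congruent agent $a-\phi a^2$ in expectation. In the test, therefore, $W_C^S-W_C^F=f$ and $W_C^q=W_C^F$. The prescribed effort satisfies (3) and lies in $(1/2,1)$. Its square exceeds $a$, so the prescribed policy choices are optimal by (4).

From any required reform onward, he can comply at a discounted expected cost of at most
$$a+f+\frac{a\delta^{n_0}}{1-\delta}.$$
For large $n_0$ this is below $b$, so he prefers compliance to dismissal.

Let $T$ be the congruent type's value just after the reform that earns tenure. Then $T\le b$, and $T\to b$ as $n_0\to\infty$. The noncongruent type's value at that point is at most $T$, because the congruent type can imitate him.

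Choose $p$ with $z(p)=T-a+a^2$, and define $b'$, $e_t$ and $\kappa$ from it as in Section A.3. For large $n_0$ we have $b'>1$, and the agent's incentives in the first three phases hold as they did there. In tenure, (13) is at least $\alpha(1-\pi)-\beta v\ge0$, so the principal's incentives hold as well.

Some congruent agent reaches tenure almost surely. He then launches infinitely many test reforms, each of which succeeds with probability $a+f/2>1/2$. Hence $M=\infty$ almost surely. ∎
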